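# On the Optimal Convergence Rates of SGD over All Data Orderings and Stepsize Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) leaves two choices to its user: the order in which examples are presented, and the stepsizes. We determine how much these choices can achieve on sums of $n$ smooth convex functions in dimension $d$. The schedule may repeat or skip examples, use weighted minibatches, and be designed with full knowledge of the objective. Its stepsizes may be any nonnegative numbers, capped at $1/\mu$ when the objective is $\mu$-strongly convex.

We prove upper and lower bounds that match up to numerical constants in the noise-dominated regime. With one example per step, the optimal error after $T$ steps on strongly convex objectives is
$$\Theta\Big(\min\Big\{\frac{\sigma^2}{\mu T},\ \frac{\min\{n,d\}\,L\sigma^2}{\mu^2T^2}\Big\}\Big),$$
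where $L$ is the smoothness constant and $\sigma^2$ is the gradient variance at the optimum. We obtain the corresponding rate for convex objectives as well. In particular, when $d\ge n$, no ordering rule and no such stepsize schedule improves on the better of independent sampling and random reshuffling in the worst case. The best earlier lower bound for arbitrary orderings required a constant stepsize and was smaller by the factor $\min\{n,d\}$.

## 1 Introduction

Most machine learning models are trained by repeatedly selecting a few examples and stepping against their gradient. Much effort goes into making this selection well, through shuffling, curricula, coresets and gradient balancing. Comparable effort goes into stepsize schedules. These interventions are attractive because they leave the update rule unchanged.

In this paper, we ask how fast SGD can be made by the two together. On a smooth strongly convex sum of $n$ functions, independent sampling gives error $O(1/T)$ after $T$ steps. Random reshuffling eventually gives $\tilde O(n/T^2)$. Orders that balance the gradients give $\tilde O(d/T^2)$ in dimension $d$ (Lu et al., 2022; Cha et al., 2023).

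The known lower bounds leave two questions open.

First, can a designed order beat random reshuffling in high dimension? Rajput et al. (2022) asked whether random permutations are optimal. The strongest lower bound for arbitrary permutations is $\Omega(1/T^2)$ (Cha et al., 2023), which leaves room for a factor of $\min\{n,d\}$.

Second, can varying stepsizes help? The lower bounds in this literature assume a constant stepsize. This is a real restriction, since occasional long steps provably accelerate gradient descent (Altschuler & Parrilo, 2025).

**Contributions.** Throughout, $O$, $\Omega$ and $\Theta$ in our own results hide only numerical constants. For a target error $\epsilon$ and an initial distance $D$, write
$$N=\frac{\sigma^2}{L\epsilon},\qquad \kappa_\epsilon=\min\Big\{\frac L\mu,\frac{LD^2}{\epsilon}\Big\}.$$

- We show that, with batches of size $B\le\min\{n,d\}/2$ and for small $\epsilon$, the best schedule needs
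$$\Theta\Big(\frac{\kappa_\epsilon}{B}\sqrt{N\min\{n,d,N\}}\Big)$$
steps in the worst case. The main contribution is the lower bound (Theorem 2). One instance defeats every order and every nonnegative stepsize sequence bounded by $1/\mu$. There is no bound on the stepsizes when $\mu=0$.
- We give a matching schedule (Theorem 1). For $n\le 2d+2$, it uses only independent sampling and random reshuffling. For larger $n$, it reshuffles small balanced subsets, which avoids the logarithmic factors of discrepancy-based orders.
- We show that the exponent in $T^{-2}$ cannot be improved on quadratics, for any order and any stepsizes in $[0,1/L]$ (Theorem 3).

## 2 Related Work

**Random reshuffling.** Upper bounds for sampling without replacement were developed by Gürbüzbalaban et al. (2021), Nagaraj et al. (2019), Ahn et al. (2020) and Mishchenko et al. (2020), among others. Lower bounds for constant stepsizes were proved by Safran & Shamir (2020) and Rajput et al. (2020). Cha et al. (2023) obtained the sharp dependence on $L/\mu$. Safran & Shamir (2021) showed that reshuffling needs about $L/\mu$ epochs before it beats independent sampling.

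**Designed orders and data selection.** Rajput et al. (2022) showed that well-chosen permutations can converge exponentially fast in one dimension, but not in general. Lu et al. (2022) introduced GraB, which orders examples by vector balancing. Carrell et al. (2025) replaced the dimension in such guarantees by an approximate rank. Our model also contains the omniscient teacher of Liu et al. (2017) when it selects from a fixed pool.

**Stepsize schedules.** Chebyshev stepsizes (Young, 1953) and silver stepsizes (Altschuler & Parrilo, 2025) exceed $2/L$ but stay below $1/\mu$. Our lower bound covers both.

**Technical comparisons with Rajput et al. (2020) and Cha et al. (2023).** These works split the range of a single stepsize into intervals and treat each interval with its own function. A free schedule has $T$ stepsizes and $T$ indices, so we replace the case analysis by a potential function.

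We retain the idea of Rajput et al. (2020) that piecewise quadratic curvature turns oscillation into bias. Our component gradients form a simplex, the standard hard example for the Euclidean Steinitz problem (see Bárány, 2008). The new elements are a cone that transfers the oscillation to a separate slow coordinate, and an $\ell_1$ potential that accounts for long steps and minibatches.

| Work | Orders | Stepsizes | Error lower bound |
|---|---|---|---|
| Rajput et al. (2020) | random reshuffling | constant | $n/T^2$ |
| Cha et al. (2023) | random reshuffling | constant | $nL\sigma^2/(\mu T)^2$ |
| Rajput et al. (2022) | any permutations | constant | $1/(nT^2)$ |
| Cha et al. (2023) | any permutations | constant | $L\sigma^2/(\mu T)^2$ |
| **This work** | **any index sequence** | **any in $[0,1/\mu]$** | $\min\{n,d\}L\sigma^2/(\mu T)^2$ |

*Table 1: Lower bounds for strongly convex sums of convex components, for large $T$. The first and third rows suppress $L,\mu,\sigma$.*

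## 3 Preliminary on Finite-Sum Minimization

An *instance* consists of convex functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradients, where $n\ge2$, and a starting point $x_0$. The objective $F=\frac1n\sum_i f_i$ is $\mu$-strongly convex, and $\mu=0$ is allowed. It has a minimizer $x^*$, with value $F^*$, such that
$$\|x_0-x^*\|\le D,\qquad \frac1n\sum_{i=1}^n\|g_i\|^2\le\sigma^2,\qquad\text{where } g_i:=\nabla f_i(x^*).$$
Note that $\sum_i g_i=0$. Unmarked norms are Euclidean, $\sigma,D>0$, and $1/0=\infty$.

## 4 SGD with an Arbitrary Schedule

A *schedule with batch size $B$* is an array of numbers $\eta_{t,i}\ge0$. For each $t$, at most $B$ of them are nonzero, and their sum satisfies $\eta_t:=\sum_i\eta_{t,i}\le1/\mu$. The iterates are
$$x_{t+1}=x_t-\sum_{i=1}^n\eta_{t,i}\nabla f_i(x_t).\tag{1}$$
For $B=1$, this is ordinary SGD with any index sequence and stepsizes $\eta_t$.

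The quantity we study is
$$T^*(\epsilon):=\sup_{\text{instances}}\ \inf_{\text{schedules}}\ \inf\{t:F(x_t)-F^*\le\epsilon\}.$$
The schedule is chosen after the instance. A lower bound on $T^*$ therefore applies to every run of every randomized or adaptive selection rule.

## 5 Main Results

### 5.1 Convergence of Block Schedules

We build schedules from blocks. A *block* is a random list $(i_1,a_1),\dots,(i_M,a_M)$ of indices and weights, with
$$a_j\ge0,\qquad \sum_ja_j=1,\qquad \mathbb E\sum_{j:\,i_j=i}a_j=\frac1n\quad\text{for every }i.$$
To run a block with total stepsize $\gamma$, process its entries in consecutive batches of $B$, giving entry $j$ the stepsize $\gamma a_j$. This takes $\lceil M/B\rceil$ steps. Let $k(j)$ be the number of entries in the batches preceding that of entry $j$, and let $P_k=\sum_{j\le k}a_jg_{i_j}$.

The following lemma adapts the analysis of Mishchenko et al. (2020) to weighted blocks.

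**Lemma 1 (One block).** *If a block is run from $x$ with $\gamma\le1/(4L)$, its endpoint $x^+$ satisfies*
$$\mathbb E\|x^+-x^*\|^2\le\|x-x^*\|^2-2\gamma\big(F(x)-F^*\big)+2\gamma^2\,\mathbb E\|P_M\|^2+2\gamma^3L\,\mathbb E\sum_ja_j\|P_{k(j)}\|^2 .$$

Call a block *balanced* if $P_M=0$ always. An epoch of random reshuffling is balanced. In low dimension, Carathéodory's theorem gives shorter balanced blocks. This device is familiar from balanced sampling (Deville & Tillé, 2004), and Cosentino et al. (2020) applied it to gradient methods.

**Lemma 2 (Three kinds of blocks).** *Each of the following blocks satisfies $a_j\le2/M$ and $\mathbb E\|P_k\|^2\le\sigma^2/M$ for all $j,k$:*

1. *$M$ independent uniform indices with equal weights, for any $M$;*
2. *a uniformly random permutation with equal weights, which is balanced and has $M=n$;*
3. *a suitable balanced block with $M=2d+2$, whose law depends on $g_1,\dots,g_n$.*

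**Theorem 1 (Convergence).** *For $B\le\min\{n,d\}$ and every $\epsilon>0$, there is a randomized schedule with $\eta_t\le1/(4L)$ whose last iterate has expected error at most $\epsilon$, and whose length is always*
$$O\Big(\frac{\kappa_\epsilon}{B}\sqrt{N\min\{n,d,N\}}+\kappa_\epsilon\log\Big(2+\frac{\mu D^2}{\epsilon}\Big)\Big).$$
*The same bound therefore holds for $T^*(\epsilon)$. If $n\le2d+2$, the schedule uses only independent sampling and random reshuffling, and its law depends only on the numerical parameters of the problem.*

### 5.2 On the Limits of Data Ordering and Stepsize Design

**Theorem 2 (Lower bound).** *There are numerical constants $c,C_0>0$ with the following property. Suppose that*
$$1\le B\le\tfrac12\min\{n,d\},\qquad 0\le\mu\le\frac L3,\qquad 0<\epsilon\le\min\Big\{\frac{LD^2}{192},\frac{\sigma^2}{C_0BL}\Big\}.$$
*Then there is an instance on which every schedule with batch size $B$ satisfies*
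$$F(x_t)-F^*\ge2\epsilon\qquad\text{for all }t\le c\,\frac{\kappa_\epsilon}{B}\sqrt{N\min\{n,d,N\}}.$$
*If also $\eta_t\le\min\{\frac1{8\mu},\frac{D^2}{512\epsilon}\}$ for all $t$, then every convex combination of these iterates has error at least $2\epsilon$.*

In this instance, each $f_i$ is itself $\mu$-strongly convex, and $\|\nabla f_i(x)-\nabla F(x)\|\le\sigma$ for all $i$ and $x$. The bound thus persists under these stronger assumptions.

**Proof Sketch.** The full proof is in Appendix D.

Write $x=(u,y)$, where $y$ is a scalar coordinate with small curvature. The components differ only by linear terms in $u$. These point to the $m$ vertices of a simplex, where $m$ is of order $\min\{n,d,N\}$. All components share a penalty proportional to the squared distance from the cone $\{\|u\|\le\theta y\}$, whose tip is the minimizer.

Outside the cone, the penalty pushes $y$ upward. To lower $y$, a schedule must therefore keep $u$ small. However, a nonnegative combination of at most $m/2$ vertices has $\ell_1$ norm comparable to its total weight. So $u$ can remain small over $m/2$ consecutive examples only if their total stepsize is small.

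A schedule can still lower $y$ with a long step from inside the cone. Such a step makes $u$ large, and bringing $u$ back raises $y$ again. The potential $\Phi=y+\alpha\|u\|_1$ records this cost. We show that $\Phi$ falls by at most a fixed small amount per window of about $m/2$ examples, whatever their stepsizes.

**Corollary 1 (Optimal complexity).** *Assume the conditions of Theorem 2 and $\log(2+\mu D^2/\epsilon)\le\sqrt{N\min\{n,d,N\}}/B$. The latter condition is automatic for $\mu=0$, and holds for all small $\epsilon$ when $\mu>0$. Then*
$$T^*(\epsilon)=\Theta\Big(\frac{\kappa_\epsilon}{B}\sqrt{N\min\{n,d,N\}}\Big).$$

This follows directly from Theorems 1 and 2.

**Remark 1 (Rates).** Take $B=1$ and solve for $\epsilon$ within the range of Corollary 1. For $\mu=0$, the optimal error after $T$ steps has order
$$\min\Big\{\frac{\sigma D}{\sqrt T},\ \Big(\frac{\min\{n,d\}L\sigma^2D^4}{T^2}\Big)^{1/3}\Big\}.$$
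For $\mu>0$ and $\epsilon\le\mu D^2$, it is the rate in the abstract. In that case, no schedule improves on the rate $\sigma^2/(\mu T)$ of independent sampling until $T$ reaches order $\min\{n,d\}L/\mu$.

**Remark 2 (A threshold in the batch size).** For $B\le\min\{n,d\}/2$, the cost $BT^*$ in Corollary 1 does not depend on $B$. For $B\ge\min\{n,d+1\}$, all distinct indices of a balanced block from Appendix B fit into one step. Both noise terms in Lemma 1 then vanish, and convergence is linear when $\mu>0$. The restriction on $B$ is therefore necessary up to a constant factor.

### 5.3 Discussion on Quadratic Objectives and Other Update Rules

The instance in Theorem 2 has a discontinuous Hessian. On quadratics, the factor $\min\{n,d\}$ disappears asymptotically, because random reshuffling attains $\tilde O(T^{-2}+n^2T^{-3})$ (Ahn et al., 2020). The exponent $2$ remains a barrier.

**Theorem 3 (Quadratics).** *Let $n=d=2$ and $x_0=(1,0)$, and take the strongly convex components*
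$$f_\pm(u,y)=u^2+4y^2\pm u(1+y).$$
*For $B=1$, every index sequence, and all stepsizes in $[0,1/8]$,*
$$F(x_t)-F^*\ge\frac{2^{-13}}{(t+1)^2}\qquad\text{for all }t\ge0.$$

Here $L=5+\sqrt{10}>8$, so all stepsizes in $[0,1/L]$ are covered.

Our lower bounds concern the update (1). They do not apply to methods that carry extra vectors, such as momentum or variance reduction. They also do not cover negative stepsizes, or stepsizes above $1/\mu$ when $\mu>0$. We have not optimized the numerical constants.

## References

- K. Ahn, C. Yun, S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. NeurIPS, 2020.
- J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.
- I. Bárány. On the power of linear dependencies. In *Building Bridges*, 2008.
- A. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. ICML, 2025.
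- J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.
- F. Cosentino, H. Oberhauser, A. Abate. Carathéodory sampling for stochastic gradient descent. Preprint, 2020.
- J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- M. Gürbüzbalaban, A. Ozdaglar, P. Parrilo. Why random reshuffling beats stochastic gradient descent. *Mathematical Programming*, 2021.
- W. Liu et al. Iterative machine teaching. ICML, 2017.
- Y. Lu, W. Guo, C. De Sa. GraB: finding provably better data permutations than random reshuffling. NeurIPS, 2022.
- K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.
- D. Nagaraj, P. Jain, P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. ICML, 2019.
- S. Rajput, A. Gupta, D. Papailiopoulos. Closing the convergence gap of SGD without replacement. ICML, 2020.
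- S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: is random optimal? ICLR, 2022.
- I. Safran, O. Shamir. How good is SGD with random shuffling? COLT, 2020.
- I. Safran, O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. NeurIPS, 2021.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 1953.

# Appendices

## A Proof of Lemma 1

Let $\phi_i(z)=f_i(z)-f_i(x^*)-\langle g_i,z-x^*\rangle$. Each $\phi_i$ is convex and $L$-smooth, with minimum value $0$ at $x^*$. Their average is $F-F^*$.

Let $z_j$ be the point at which entry $j$ is evaluated. Set $v_j=\nabla\phi_{i_j}(z_j)$ and $V=\sum_ja_j\|v_j\|^2$. The standard inequalities for smooth convex functions give
$$\langle v_j,z_j-x^*\rangle\ge\phi_{i_j}(z_j)+\frac{\|v_j\|^2}{2L},\qquad
\langle v_j,x-z_j\rangle\ge\phi_{i_j}(x)-\phi_{i_j}(z_j)-\frac L2\|x-z_j\|^2 .$$
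Adding them and averaging with the weights $a_j$, we get
$$\sum_ja_j\langle v_j,x-x^*\rangle\ge\sum_ja_j\phi_{i_j}(x)+\frac V{2L}-\frac L2\sum_ja_j\|x-z_j\|^2 .\tag{2}$$

We have $x^+=x-\gamma\sum_ja_jv_j-\gamma P_M$, and $z_j$ is given by the corresponding partial sums. By Jensen's inequality,
$$\|x^+-x\|^2\le2\gamma^2V+2\gamma^2\|P_M\|^2,\qquad \|z_j-x\|^2\le2\gamma^2V+2\gamma^2\|P_{k(j)}\|^2 .$$
Expanding $\|x^+-x^*\|^2$ and using (2) yields
$$\begin{aligned}\|x^+-x^*\|^2\le{}&\|x-x^*\|^2-2\gamma\sum_ja_j\phi_{i_j}(x)-2\gamma\langle P_M,x-x^*\rangle\\&-\frac\gamma L\big(1-2\gamma L-2\gamma^2L^2\big)V+2\gamma^2\|P_M\|^2+2\gamma^3L\sum_ja_j\|P_{k(j)}\|^2 .\end{aligned}$$
The term containing $V$ is nonpositive because $\gamma L\le1/4$. By the definition of a block, $\mathbb EP_M=0$ and $\mathbb E\sum_ja_j\phi_{i_j}(x)=F(x)-F^*$. Taking expectations proves the lemma. ∎

## B Proof of Lemma 2

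For independent indices, $\mathbb E\|P_k\|^2\le k\sigma^2/M^2\le\sigma^2/M$.

To construct the third block, consider the polytope
$$\Big\{p\in\mathbb R^n:\ p\ge0,\ \sum_ip_i=1,\ \sum_ip_ig_i=0\Big\}.$$
It contains the uniform vector. It has $d+1$ equality constraints, so each vertex has at most $d+1$ nonzero entries. Write the uniform vector as a convex combination of vertices, and draw a vertex $p$ with these probabilities.

Split each positive $p_i$ into $\lceil(d+1)p_i\rceil$ equal weights. There are at most $M=2d+2$ pieces, each of size at most $1/(d+1)=2/M$. Pad the list to length $M$ with zero weights and permute it uniformly. The result is a balanced block.

In the second and third cases, condition on the entries before they are permuted. The vectors $a_jg_{i_j}$ sum to zero and appear in uniformly random order. The variance formula for sampling without replacement gives
$$\mathbb E\|P_k\|^2=\frac{k(M-k)}{M(M-1)}\,\mathbb E\sum_ja_j^2\|g_{i_j}\|^2\le\frac12\cdot\frac2M\,\mathbb E\sum_ja_j\|g_{i_j}\|^2\le\frac{\sigma^2}M.\qquad∎$$

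## C Proof of Theorem 1

**One stage.** Let $M_0=\min\{n,2d+2\}$, so that $B\le M_0\le4\min\{n,d\}$. Suppose the current point satisfies $\mathbb E\|x-x^*\|^2\le R^2$.

If $N\ge M_0$, use balanced blocks of length $M=M_0$, taking random permutations when $M_0=n$. Otherwise, use independent indices with $M=\lceil N\rceil$. Set
$$\gamma=\frac1{4L}\min\{1,\sqrt{M/N}\},\qquad K=\Big\lceil\frac{R^2}{\gamma\epsilon}\Big\rceil .$$
Recall that $\sigma^2=NL\epsilon$. In both cases, Lemma 2 gives
$$\gamma\,\mathbb E\|P_M\|^2\le\frac\epsilon4,\qquad \gamma^2L\,\mathbb E\sum_ja_j\|P_{k(j)}\|^2\le\frac{2\gamma^2L\sigma^2}{M}\le\frac\epsilon8 .$$

Let $x^{(k)}$ be the point reached after $k$ independent blocks. Summing Lemma 1 over $K$ blocks gives
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\big[F(x^{(k)})-F^*\big]\le\frac{R^2}{2\gamma K}+\frac{3\epsilon}8\le\epsilon .$$
Stop after a uniformly random number of blocks in $\{0,\dots,K-1\}$. The expected error is then at most $\epsilon$, and the number of steps is at most
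$$\frac{R^2}{\gamma\epsilon}\Big\lceil\frac MB\Big\rceil\le\frac{8LR^2}\epsilon\Big(1+\frac{\sqrt{N\min\{M_0,N\}}}B\Big).\tag{3}$$

**Combining stages.** If $\mu D^2\le\epsilon$, then $\kappa_\epsilon=LD^2/\epsilon$, and one stage with $R=D$ suffices.

Otherwise $\kappa_\epsilon=L/\mu$. Let $J=\lceil\log_2(\mu D^2/\epsilon)\rceil$, and run stages with targets $\epsilon_j=2^j\epsilon$ for $j=J,\dots,0$. Each stage may take $R^2=4\epsilon_j/\mu$. For $j=J$ this follows from the choice of $J$. For $j<J$ it follows from strong convexity and the guarantee of the preceding stage.

By (3), stage $j$ takes at most
$$\frac{32L}\mu\Big(1+2^{-j/2}\frac{\sqrt{N\min\{M_0,N\}}}B\Big)$$
steps. Summing over $j$ proves the bound. Some realization of the schedule has error at most $\epsilon$, so the bound also holds for $T^*(\epsilon)$. ∎

## D Proof of Theorem 2

**Parameters.** Let $C_1=6080^2$ and $C_0=2C_1$. Define
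$$\ell=\frac L3,\quad \lambda=\max\Big\{\mu,\frac{64\epsilon}{D^2}\Big\},\quad\theta=\sqrt{\frac\lambda\ell},\quad Y=8\sqrt{\frac\epsilon\lambda},\quad\rho=\theta Y,$$
$$m=\min\{n,d,\lfloor N/C_1\rfloor\},\qquad\alpha=\frac{4\lambda Y}\sigma,\qquad\omega=\alpha\sqrt m .$$
The hypotheses give $\mu\le\lambda\le\ell$, $\theta\le1$, $Y\le D$ and $m\ge2B$. Direct substitution gives
$$\lambda Y=\ell\theta\rho,\qquad\alpha\sigma=4\ell\theta\rho,\qquad\omega=32\,\theta\sqrt{\frac m{3N}}\le19\,\theta\sqrt{\frac mN}\le\frac\theta{320}.\tag{4}$$

**The objective.** Let $x=(u,y)$, where $y\in\mathbb R$ and $u\in\mathbb R^m$ has coordinates summing to zero. This space has dimension $m\le d$. If $m<d$, give each remaining coordinate the same centered quadratic of curvature $\lambda$ in every component. These coordinates start and stay at zero.

Define $\psi$ by $\psi(0)=0$ and
$$\psi'(y)=\begin{cases}\lambda y,&y\le Y,\\ \lambda Y+\mu(y-Y),&y>Y.\end{cases}$$
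Let $\mathcal C$ be the convex cone $\{(u,y):\|u\|\le\theta y\}$, and set
$$F(u,y)=\psi(y)+\frac\mu2\|u\|^2+\frac{\ell(1+\theta^2)}2\operatorname{dist}\big((u,y),\mathcal C\big)^2 .$$
Half the squared distance to a closed convex set is convex and $1$-smooth. Hence $F$ is $\mu$-strongly convex, with smoothness constant at most $\lambda+\ell(1+\theta^2)=\ell+2\lambda\le L$. Its minimum is $F^*=0$, attained at the origin. Take $x_0=(0,Y)$.

**The components.** Divide the $n$ indices into $m$ groups with sizes $n_j\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$. For $i$ in group $j$, let
$$g_i=\sigma c_j\Big(e_j-\frac{\mathbf 1}m\Big),\qquad c_j=\frac{\lfloor n/m\rfloor}{n_j}\in[\tfrac12,1],\qquad f_i(u,y)=F(u,y)+\langle g_i,u\rangle .$$
Then $\sum_ig_i=0$ and $\|g_i\|\le\sigma$, so this is a valid instance.

For weights $\beta_i\ge0$ with sum $H$, we have
$$\alpha\Big\|\sum_i\beta_ig_i\Big\|_1\le8\ell\theta\rho H,\tag{5}$$
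by (4) and $\|g_i\|_1\le2\sigma$. If at most $m/2$ of the weights are nonzero, we also have
$$\alpha\Big\|\sum_i\beta_ig_i\Big\|_1\ge2\ell\theta\rho H.\tag{6}$$
Indeed, at least $m/2$ groups are then unused, and each corresponding coordinate is at most $-\sigma H/(2m)$. The coordinates sum to zero, so the $\ell_1$ norm is twice the negative mass, and hence at least $\sigma H/2$.

**The dynamics.** Define
$$r=\|u\|,\qquad b=\max\{r-\theta y,0\},\qquad\Phi=y+\alpha\|u\|_1 .$$
We will repeatedly use $r\le b+\theta y$ and $\alpha\|\cdot\|_1\le\omega\|\cdot\|$.

If $\Phi>0$, then $y+\theta r>0$ by (4). On the open set $\{y+\theta r>0\}$, the distance to $\mathcal C$ is $b/\sqrt{1+\theta^2}$, so the last term of $F$ equals $\ell b^2/2$. Thus, whenever $\Phi_t>0$, the update (1) reads
$$u_{t+1}=u_t-\eta_tv_t-\xi_t,\qquad y_{t+1}=y_t-\eta_t\psi'(y_t)+\eta_t\ell\theta b_t,\tag{7}$$
where
$$v_t=\mu u_t+\ell b_t\frac{u_t}{r_t},\qquad \xi_t=\sum_i\eta_{t,i}g_i .$$
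If $r_t=0$, then $b_t=0$ and we set $v_t=0$.

Suppose in addition that $y_t\le Y$. Then $r_t\le b_t+\rho$, and (4) gives
$$y_{t+1}-y_t\ge\eta_t\ell\theta(b_t-\rho),\qquad\alpha\|v_t\|_1\le\omega\ell(\rho+2b_t)\le\frac{\ell\theta}4(\rho+2b_t).\tag{8}$$
Combining these two inequalities,
$$y_{t+1}-y_t-\alpha\eta_t\|v_t\|_1\ge\eta_t\ell\theta\Big(\frac{b_t}2-\frac{5\rho}4\Big).\tag{9}$$

Set $w=\lfloor m/(2B)\rfloor$ and $\delta=40\omega\rho$. Since $m\ge2B$, we have $w\ge\max\{1,m/(4B)\}$.

**Lemma 3 (One window).** *Let $s<s'\le s+w$. If $\Phi_t>0$ and $y_t\le Y$ for $s\le t<s'$, then $\Phi_{s'}\ge\Phi_s-\delta$.*

*Proof.* If $b_t\ge19\rho$, then (5), (9) and the triangle inequality give
$$\Phi_{t+1}-\Phi_t\ge\eta_t\ell\theta\Big(\frac{b_t}2-\frac{5\rho}4-8\rho\Big)\ge0 .$$
We are done if this holds throughout the window. Otherwise, let $p$ be the first time in $[s,s')$ with $b_p<19\rho$. Then $\Phi_p\ge\Phi_s$ and $r_p\le20\rho$.

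In the rest of this proof, sums run over $p\le t<s'$. These steps use at most $wB\le m/2$ components, so (6) applies to $\sum\xi_t$. By (7),
$$\alpha\|u_{s'}\|_1\ge2\ell\theta\rho\sum\eta_t-\alpha\|u_p\|_1-\alpha\sum\eta_t\|v_t\|_1 .$$
Adding $y_{s'}$ and using (9), we obtain
$$\Phi_{s'}\ge y_p-\alpha\|u_p\|_1+\ell\theta\sum\eta_t\Big(\frac{b_t}2+\frac{3\rho}4\Big)\ge\Phi_p-2\omega r_p\ge\Phi_s-\delta .\qquad∎$$

A schedule might instead raise $y$ above $Y$ and then descend in one step. The next lemma shows that this does not help. It is here that we need $\eta_t\le1/\mu$.

**Lemma 4 (A step from above).** *If $y_t>Y$, then $\Phi_{t+1}\ge Y-\delta$.*

*Proof.* Let $q=1-\eta_t\mu\in[0,1]$. Since $\Phi_t>0$, equation (7) gives
$$y_{t+1}=Y+q(y_t-Y)+\eta_t\ell\theta(b_t-\rho).\tag{10}$$
If $b_t\ge\rho$, then $\Phi_{t+1}\ge y_{t+1}\ge Y$.

Otherwise $r_t\le2\rho+\theta(y_t-Y)$. By (6) and (7),
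$$\alpha\|u_{t+1}\|_1\ge2\eta_t\ell\theta\rho-\omega qr_t-\omega\eta_t\ell b_t .$$
Adding (10) yields
$$\Phi_{t+1}\ge Y-2\omega\rho+q(1-\omega\theta)(y_t-Y)+\eta_t\ell\big((\theta-\omega)b_t+\theta\rho\big)\ge Y-\delta .\qquad∎$$

**Counting windows.** Let $\tau$ be the first time with $\Phi_\tau<Y/2$, and set $\tau=\infty$ if there is none. Suppose $\tau$ is finite. Since $\Phi_0=Y$, there is a last time $s<\tau$ with $\Phi_s\ge Y$.

We have $\Phi_{s+1}\ge Y-\delta$, by Lemma 3 if $y_s\le Y$ and by Lemma 4 otherwise. For $s<t<\tau$, we have $0<\Phi_t<Y$ and hence $y_t<Y$. Applying Lemma 3 to consecutive windows gives
$$\frac Y2>\Phi_\tau\ge Y-\delta\Big(2+\frac\tau w\Big).$$
By (4), $Y/(2\delta)=1/(80\omega\theta)\ge4$. Therefore
$$\tau>\frac{w}{160\,\omega\theta}\ge\frac{m}{640B\,\omega\theta}\ge\frac{1}{640\cdot19}\cdot\frac\ell\lambda\cdot\frac{\sqrt{mN}}B .$$
Moreover, $\ell/\lambda\ge\kappa_\epsilon/192$ and $m\ge\min\{n,d,N\}/(2C_1)$. So, for a numerical constant $c>0$,
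$$\tau>c\,\frac{\kappa_\epsilon}B\sqrt{N\min\{n,d,N\}} .$$

**From the potential to the error.** Let $t<\tau$, so that $\Phi_t\ge Y/2$.

- If $y_t\ge Y/4$, then $F(x_t)\ge\psi(Y/4)=\lambda Y^2/32=2\epsilon$.
- If $y_t<Y/4$, then $\omega r_t\ge Y/4$, so $r_t\ge80Y$ and $b_t\ge Y$. Hence $F(x_t)\ge\ell Y^2/2\ge2\epsilon$.

**Averaged iterates.** The additional hypothesis says that $\eta_t\le1/(8\lambda)$. We show by induction that $y_t\ge Y/4$ for all $t<\tau$. This holds at $t=0$. For $t<\tau$, equations (8) and (10) give
$$y_{t+1}\ge\min\{y_t,Y\}+\eta_t\ell\theta(b_t-\rho).$$
If $b_t\ge\rho$, the induction step follows.

If $b_t<\rho$, then either $y_t>Y$, or $r_t\le2\rho$ and $y_t\ge Y/2-2\omega\rho\ge3Y/8$. In both cases, $y_{t+1}\ge3Y/8-\eta_t\lambda Y\ge Y/4$.

Every convex combination of these iterates thus has $y\ge Y/4$, and so has error at least $2\epsilon$. ∎

## E Proof of Theorem 3

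Here $F=u^2+4y^2$ and $F^*=0$. A step of size $\eta\in[0,1/8]$ on $f_\pm$ gives
$$u'=(1-2\eta)u\mp\eta(1+y),\qquad y'=(1-8\eta)y\mp\eta u .$$
The box $\{|u|\le1,\ |y|\le1/8\}$ contains $x_0$. It is invariant, because $|u'|\le1-2\eta+9\eta/8\le1$ and $|y'|\le(1-8\eta)/8+\eta=1/8$.

Let $\Psi=u^2-2y-y^2$, and write $v=\pm u$ with the sign of the chosen component. Expanding the squares gives the identity
$$\Psi'=(1-8\eta)\Psi+\eta(4v^2+8y^2)+\eta^2\big[(2v+1+y)^2-(8y+v)^2\big].$$
Since $\eta\ge8\eta^2$, the last two terms sum to at least
$$\eta^2\big[35v^2+(4-12y)v+(1+y)^2\big]\ge\eta^2\Big[(1+y)^2-\frac{(4-12y)^2}{140}\Big]\ge\eta^2\Big[\frac{49}{64}-\frac{121}{560}\Big]\ge\frac{\eta^2}2 .$$

We claim that $\Psi_t\ge\varphi_t:=1/(64(t+1))$. This holds at $t=0$, where $\Psi_0=1$. If it holds at time $t$, then, because $1-8\eta_t\ge0$,
$$\Psi_{t+1}\ge(1-8\eta_t)\varphi_t+\frac{\eta_t^2}2\ge\varphi_t-32\varphi_t^2=\frac1{64}\Big(\frac1{t+1}-\frac1{2(t+1)^2}\Big)\ge\varphi_{t+1}.$$

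Finally, $\Psi\le|u|+2|y|\le\sqrt{2F}$ on the box. Therefore $F(x_t)\ge\varphi_t^2/2=2^{-13}(t+1)^{-2}$. ∎
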